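\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Prox}{\mathrm{Prox}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\title{Optimal tracking of the generalized lasso by a stochastic\\ primal dual fixed point method}
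\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how closely a method that solves no subproblems can follow the minimizer $\hat x_n$ of an empirical risk with penalty $f_1(Bx)$, while $n$ i.i.d.\ samples arrive in batches of size $p$. We modify the stochastic primal dual fixed point method (SPDFP) of Zhu and Zhang and keep its cost: one gradient per sample, and one proximal step and one product with each of $B$ and $B^T$ per batch. For Lipschitz convex $f_1$ and strongly convex losses that satisfy moment and mean smoothness conditions, the expected distance from the last iterate to $\hat x_n$ is $\mathcal O((p/n^2)^{1/3}+p/n)$. Neither a rank condition nor strict complementarity is needed. We also prove a lower bound for all randomized methods that access $B$ through $Q$ pairs of products per batch. For the generalized lasso with identity design, in unrestricted dimension, the minimax distance has exact order $(p/(Qn^2))^{1/3}$ when $p/\sqrt n\le Q\le n/\sqrt p$. On this class the optimal rate with one step per sample is therefore $n^{-2/3}$, and one step per batch can reproduce $\hat x_n$ up to $o(n^{-1/2})$ if and only if $p=o(\sqrt n)$.
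\end{abstract}

\section{Introduction.}
Let $\xi_1,\xi_2,\dots$ be independent copies of a random sample $\xi$. We consider the sequence of composite problems
\begin{equation}\label{erm}
\hat x_n=\argmin_{x\in\R^d}\ (f_1\circ B)(x)+\frac1n\sum_{i=1}^n\phi(x,\xi_i),
\end{equation}
where $B\in\R^{m\times d}$, the penalty $f_1$ is convex and Lipschitz, and the loss $\phi(\cdot,\xi)$ is convex. The corresponding population problem is
\begin{equation}\label{pop}
x^*=\argmin_{x\in\R^d}\ (f_1\circ B)(x)+f_2(x),\qquad f_2(x)=\E\,\phi(x,\xi).
\end{equation}
The main example is the generalized lasso \cite{TT}, in which $f_1=\mu\nm{\cdot}_1$. Suitable choices of $B$ and $\phi$ give the fused lasso, graph guided logistic regression and the graph guided support vector machine.

\subsection{Motivation.}
The proximal map of $f_1$ is usually explicit, whereas that of $f_1\circ B$ is an optimization problem of its own. The primal dual fixed point method (PDFP) \cite{PDFP,LV} replaces this subproblem by one warm-started dual step, at the cost of one product with $B$ and one with $B^T$. Zhu and Zhang \cite{SPDFP} introduced a stochastic version, SPDFP. For a strongly convex loss and $B$ of full row rank, they bounded its mean square error after $k$ steps by $\mathcal O(k^{-\alpha})$ with $\alpha\le1$.

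After $n$ samples, this bound gives a distance of order $n^{-1/2}$ at best. That is also the usual order of $\hat x_n-x^*$, so the bound does not say whether the output shares the statistical properties for which the estimator \eqref{erm} was chosen. To settle whether one inner step can replace the subproblem, one needs the answer to a finer question: \emph{with a fixed number of products per batch, how close to $\hat x_n$ can a method stay as the data arrive?}

\subsection{Recent work.}
Stochastic ADMM \cite{OHTG} and stochastic primal dual methods \cite{CLO,RVV,BK} have rates for the objective value or the duality gap that are limited by the sampling error. Variance reduced PDFP \cite{SVRGPDFP} goes below this error by revisiting a fixed data set.

Without a penalty, a single pass can match the empirical minimizer. This is achieved by averaging \cite{PJ}, by streaming variance reduction \cite{FGKS} and by ROOT-SGD \cite{ROOT}. For constrained and nonsmooth problems the closest results are those of Duchi and Ruan \cite{DR}, Davis, Drusvyatskiy and Jiang \cite{DDJ}, and Gao, Ng, Mahoney and Na \cite{GNMN}. Their efficiency results are asymptotic and assume strict complementarity or an active manifold. For $B=I$, Steinhardt, Wager and Liang \cite{SWL} match the statistical rate of the lasso under irrepresentability conditions. None of these works treats products with $B$ as a limited resource.

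When all data are available from the start, the cost in products is understood. For smooth strongly convex problems, $N$ products give distance $\mathcal O(1/N)$ (see, e.g., \cite{CP}), and lower bounds for this kind of oracle are proved in \cite{Nem,OX}. With one product per sample this would suggest the rate $1/n$.

We show that the rate on a stream is $n^{-2/3}$. The results are as follows.
\begin{itemize}
\item Under Assumptions \ref{as1} and \ref{as2} (Lipschitz $f_1$, strongly convex losses, moment and mean smoothness conditions), a modification of SPDFP with batch size $p$ is within expected distance $\mathcal O((p/n^2)^{1/3}+p/n)$ of $\hat x_n$, for every $B$ (Theorem \ref{main}).
\item For the generalized lasso with $\phi(x,\xi)=\frac12\nm{x-\xi}^2$ and $Q$ pairs of products per batch, the minimax distance has order $(p/(Qn^2))^{1/3}$ when $p/\sqrt n\le Q\le n/\sqrt p$ (Corollary \ref{minimax}). The lower bound allows randomization, unlimited memory and unlimited computation. The dimension of its instances grows with $n$.
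\end{itemize}
Table \ref{tab} places these results among earlier ones.

Our algorithm uses the implicit gradient transport of Arnold et al.\ \cite{IGT}, who analyzed it for unconstrained quadratics (see also \cite{CM}). It also damps the dual variable, in the spirit of Nesterov's smoothing \cite{Nes}. The main new step in the upper bound is a proof that the transport remains stable in the presence of a nonsmooth penalty and a nonquadratic risk. The lower bound uses the polynomial method \cite{Nem} and a rotation invariance argument close to that of Chewi et al.\ \cite{Chewi}. Its new ingredient is an $\ell_1$ penalty through which the most recent samples create a fresh linear system.

\begin{table}[ht]
\centering
\caption{Relation to $\hat x_n$ for strongly convex problems, with one sample per step.}\label{tab}
\small
\begin{tabular}{llll}
\hline\hline
Method & Penalty accessed by & Structural condition & Guarantee\\
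\hline
SPDFP \cite{SPDFP} & $\Prox_{f_1},B,B^T$ & $B$ of full row rank & $\mathcal O(n^{-1/2})$ at best\\
Averaged forward-backward \cite{DDJ} & $\Prox_{f_1\circ B}$ & active manifold & same limit law\\
Algorithm 1 & $\Prox_{f_1},B,B^T$ & $f_1$ Lipschitz & $\mathcal O(n^{-2/3})$\\
Any method, worst case & $f_1$ known; $B,B^T$ & $f_1=\mu\nm{\cdot}_1$ & $\Omega(n^{-2/3})$\\
\hline
\end{tabular}
\end{table}

\subsection{Organization of this paper.}
Section 2 collects notation and three elementary lemmas. Section 3 states the algorithms. Section 4 proves the upper bounds and Section 5 the lower bound. Section 6 concludes, and the proofs of the technical lemmas are in the Appendix.

\section{Preliminaries.}
We write $\nm{\cdot}$ for the Euclidean norm and the induced operator norm, and $\Prox_f(y)$ for the minimizer of $f+\frac12\nm{\cdot-y}^2$. Throughout, $\lambda>0$ satisfies $\lambda\nm B^2\le1$, and $M=I-\lambda BB^T$. Thus $0\preceq M\preceq I$.

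\begin{definition}
For $\gamma>0$, the PDFP step is the map $T_\gamma(y,w)=(x,v)$ given by
\[
v=\frac\lambda\gamma\big(I-\Prox_{\frac\gamma\lambda f_1}\big)\Big(By+\frac\gamma\lambda Mw\Big),\qquad x=y-\gamma B^Tv .
\]
We measure pairs in the norm $\nm{(x,v)}_\gamma=\big(\nm x^2+\frac{\gamma^2}{\lambda}\nm v^2\big)^{1/2}$.
\end{definition}

Parts (i) and (ii) of the next lemma are contained in \cite{PDFP,SPDFP}. Part (iii) lets us compare consecutive steps that have different step sizes.

\begin{lemma}\label{step}
\begin{enumerate}
\item[(i)] $T_\gamma$ is nonexpansive for $\nm\cdot_\gamma$, and its second component is always a subgradient of $f_1$.
\item[(ii)] If $v\in\partial f_1(Bx)$, then $T_\gamma(x+\gamma B^Tv,v)=(x,v)$.
\item[(iii)] If $T_\gamma(y,w)=(x,v)$ and $r>0$, then $T_{r\gamma}\big(x+r(y-x),\,v+(w-v)/r\big)=(x,v)$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Section \ref{ap:step}.
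\end{proof}

\begin{lemma}[Welford's identity \cite{Wel}]\label{welford}
If $(a_j)$ and $(b_j)$ are sequences of vectors with running means $\bar a_j$ and $\bar b_j$, then
\[
\sum_{j=1}^k\ip{a_j-\bar a_k}{b_j-\bar b_k}=\sum_{j=2}^k\frac{j-1}{j}\ip{a_j-\bar a_{j-1}}{b_j-\bar b_{j-1}} .
\]
\end{lemma}
\begin{proof}
The left side is translation invariant and equals $\sum_{j\le k}\ip{a_j}{b_j}-k\ip{\bar a_k}{\bar b_k}$. After translating so that $\bar a_{k-1}=\bar b_{k-1}=0$, its $k$th increment is $(1-1/k)\ip{a_k}{b_k}$.
\end{proof}

\begin{definition}
A sequence $(\tau_k)_{k\ge1}$ is \emph{$K$-admissible} if $\tau_k$ is nonincreasing, $k\tau_k$ is nondecreasing, and $K/(k+K)\le\tau_k\le1$.
\end{definition}

\begin{lemma}\label{weights}
Let $\kappa\in(0,1]$, let $(\tau_k)$ be $K$-admissible with $K\ge\lceil6/\kappa\rceil$, and put $w_{jk}=\tau_j\prod_{i=j+1}^k(1-\kappa\tau_i)$. There is a constant $C$, depending only on $\kappa$, such that for all $k\ge1$,
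\[
\prod_{i=1}^k(1-\kappa\tau_i)\le C\tau_k,\qquad
\sum_{j=1}^kw_{jk}\,\frac kj\Big(1+\sqrt{(k-j)\tau_k}\Big)\le C .
\]
\end{lemma}
\begin{proof}
See Section \ref{ap:weights}.
\end{proof}

\section{Algorithms.}
Let $\nabla\phi(x,\xi)$ denote a measurable choice of subgradient in $x$. The $k$th batch gives the stochastic gradient
\[
\nabla f_2^{[k]}(x)=\frac1p\sum_{i=(k-1)p+1}^{kp}\nabla\phi(x,\xi_i),
\]
and $n=kp$ samples have been seen after $k$ batches. In this notation, SPDFP on a stream is
$(x_{k+1},v_{k+1})=T_{\gamma_k}\big(x_k-\gamma_k\nabla f_2^{[k]}(x_k),v_k\big)$.
Both of our algorithms have the form
\begin{equation}\label{rec}
(x_{k+1},v_{k+1})=T_{\gamma_k}\big(x_k-\gamma_kg_k,\,(1-\tau_k)v_k\big),\qquad\gamma_k=c\tau_k,\qquad v_1=0,
\end{equation}
where $g_k$ estimates the gradient from all samples seen so far.

\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
\textbf{Algorithm 1: SPDFP with gradient transport}\\[-1.5ex]
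\rule{\linewidth}{1.5pt}\\
Step 1: Choose $x_1\in\R^d$, $c>0$, $K\ge1$, and set $x_0=x_1$, $v_1=0$, $g_0=0$.\\
Step 2: For $k=1,2,\dots$
\begin{align*}
\tau_k&=\max\big\{K/(k+K),\ (pk^2)^{-1/3}\big\},\qquad\gamma_k=c\tau_k,\\
z_k&=kx_k-(k-1)x_{k-1},\\
g_k&=g_{k-1}+\tfrac1k\big(\nabla f_2^{[k]}(z_k)-g_{k-1}\big),\\
x_{k+\frac12}&=x_k-\gamma_kg_k,\\
v_{k+1}&=\tfrac{\lambda}{\gamma_k}\big(I-\Prox_{\frac{\gamma_k}{\lambda}f_1}\big)\Big(Bx_{k+\frac12}+(1-\tau_k)(I-\lambda BB^T)\tfrac{\gamma_k}{\lambda}v_k\Big),\\
x_{k+1}&=x_{k+\frac12}-\gamma_kB^Tv_{k+1}.
\end{align*}
\end{minipage}}
\end{center}

\begin{remark}
The vector $B^Tv_k$ is available from the previous iteration, so an iteration needs one product with $B$ and one with $B^T$. No sample is stored, and the horizon need not be known. The extrapolated points $z_k$ satisfy
\begin{equation}\label{means}
x_k=\frac1k\sum_{j=1}^kz_j,\qquad g_k=\frac1k\sum_{j=1}^k\nabla f_2^{[j]}(z_j).
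\end{equation}
Hence all samples have the same weight in $g_k$, as they do in \eqref{erm}. The errors caused by evaluating the gradients away from $x_k$ cancel to first order.
\end{remark}

For $\phi(x,\xi)=\frac12\nm{x-\xi}^2$ the empirical gradient is known from the sample mean, and several steps can be taken per batch. We use the following variant to show that the lower bound is sharp in $Q$ as well.

\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
\textbf{Algorithm 2: $Q$ steps per batch for the loss $\frac12\nm{x-\xi}^2$}\\[-1.5ex]
\rule{\linewidth}{1.5pt}\\
Step 1: Choose $x_1\in\R^d$ and set $v_1=0$.\\
Step 2: For $j=1,2,\dots$
\begin{align*}
\tau_j&=\min\Big\{1,\ \max\big\{6/(j+6),\ (Q/(pj^2))^{1/3}\big\}\Big\},\\
g_j&=x_j-(\text{mean of the samples in the first $\lceil j/Q\rceil$ batches}),\\
(x_{j+1},v_{j+1})&=T_{\tau_j}\big(x_j-\tau_jg_j,\,(1-\tau_j)v_j\big).
\end{align*}
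The output after $k$ batches is $x_{kQ+1}$.
\end{minipage}}
\end{center}

The sequence $(\tau_k)$ is $K$-admissible in Algorithm 1 and $6$-admissible in Algorithm 2.

\section{Convergence analysis.}
The first assumption is used to analyze the algorithm. The second is used only to analyze $\hat x_n$.

\begin{assumption}\label{as1}
\begin{enumerate}
\item[(a)] $f_1:\R^m\to\R$ is convex and $D$-Lipschitz.
\item[(b)] $f_2$ is $\nu$-strongly convex with $L$-Lipschitz gradient, and there is a matrix $H$ such that
$\nm{\nabla f_2(x)-\nabla f_2(x^*)-H(x-x^*)}\le L_2\nm{x-x^*}^2$ for all $x$.
\item[(c)] $\E\nm{\nabla\phi(x^*,\xi)-\nabla f_2(x^*)}^2\le\sigma^2$, and for all $x$ we have $\E\nabla\phi(x,\xi)=\nabla f_2(x)$ and
\[
\E\nm{\nabla\phi(x,\xi)-\nabla\phi(x^*,\xi)}^2\le\ell^2\big(\nm{x-x^*}+\nm{x-x^*}^2\big).
\]
\end{enumerate}
\end{assumption}

\begin{assumption}\label{as2}
Each $\phi(\cdot,\xi)$ is $\nu$-strongly convex. There is $\Lambda=\Lambda(\xi)$ with $\E\Lambda^2\le\ell^2$ such that $\nm{\nabla\phi(x^*,\xi)-\nabla f_2(x^*)}\le\Lambda$ and such that, under the conditional law of $\xi$ given $\Lambda$,
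\[
\E\Big[\sup_{\nm{y-x}\le t}\nm{\nabla\phi(y,\xi)-\nabla\phi(x,\xi)}\ \Big|\ \Lambda\Big]\le\Lambda t\qquad\text{for all }x\in\R^d,\ t\ge0 .
\]
\end{assumption}

\begin{remark}
The conditions on $\phi$ hold for $\frac12\nm{x-\xi}^2$ when $\xi$ has finite variance. They also hold for the three losses considered in \cite{SPDFP}, with features $a$, label $b$ and an added term $\frac\nu2\nm x^2$, under the following conditions.
\begin{itemize}
\item For the square and logistic losses, bounded features and square integrable labels suffice ($b=\pm1$ in the logistic case). The gradient and the Hessian of $\phi$ are then uniformly Lipschitz.
\item For the hinge loss it suffices that $ba$ has a compactly supported $C^2$ density. The hinge subgradient varies over a ball of radius $t$ around $x$ only if $|ba^Tx-1|\le t\nm a$. This event has probability $\mathcal O(t)$ uniformly in $x$, so $\Lambda$ can be taken constant. Moreover $\nabla f_2$ is $C^2$.
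\end{itemize}
\end{remark}

In this section $0<c\le1/L$ and $\kappa=c\nu$, and $w_{jk}$ is as in Lemma \ref{weights}. The symbols $C,C_1,C_2,K_0$ denote constants that depend only on $c$, $\nu$ and upper bounds for
\[
L,\quad L_2,\quad\sigma,\quad\ell,\quad D/\sqrt\lambda,\quad\nm{x_1-x^*}.
\]
A constant $C_K$ may also depend on $K$. No constant depends on $k$ or $p$, or in any other way on $d$, $m$, $B$ or $f_1$.

We compare both $x_{k+1}$ and $\hat x_n$ with a solution of the tilted problem
\[
X(e)=\argmin_x\ f_1(Bx)+f_2(x)+\ip ex .
\]
By strong convexity $X$ is $1/\nu$-Lipschitz, and $X(0)=x^*$. The relevant tilt is
\[
\bar e_k=\frac1{kp}\sum_{i=1}^{kp}e_i,\qquad e_i=\nabla\phi(x^*,\xi_i)-\nabla f_2(x^*).
\]
The basic estimate is deterministic, so it can be applied with a random tilt.

\begin{lemma}\label{track}
Let Assumption \ref{as1}(a),(b) hold and let $(\tau_k)$ be $K$-admissible with $K\ge\lceil6/\kappa\rceil$. Let $(x_k,v_k)$ satisfy \eqref{rec} with arbitrary vectors $g_k$, and put $\varepsilon_k=g_k-\nabla f_2(x_k)$. Then for every $e\in\R^d$ and $k\ge1$,
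\[
\nm{x_{k+1}-X(e)}\le C\tau_k(1+\nm e)+c\sum_{j=1}^kw_{jk}\nm{\varepsilon_j-e}.
\]
\end{lemma}
\begin{proof}
See Section \ref{ap:track}.
\end{proof}

\subsection{Stability of the extrapolated points.}
Algorithm 1 multiplies the increment $x_k-x_{k-1}$ by $k$, so we must show that the points $z_k$ stay near $x^*$. For $k\ge2$ put
\[
u_k=k(x_k-x_{k-1})=z_k-x_{k-1},\qquad h_k=\frac{k\gamma_{k-1}}{\sqrt\lambda}(v_k-v_{k-1}),\qquad s_k^2=\nm{u_k}^2+\nm{h_k}^2,
\]
\[
\Delta_k=k(g_k-g_{k-1})=\nabla f_2^{[k]}(z_k)-g_{k-1},\qquad\beta_k=\frac{k-1}{k\tau_k}.
\]
The next lemma bounds $\ip{u_k}{\Delta_k}$ from above. By Lemma \ref{welford}, these inner products add up to the empirical covariance of the points $z_j$ and their gradients. Strong convexity bounds that covariance from below.

\begin{lemma}\label{velocity}
Under Assumption \ref{as1} there is $C_1\ge1$ such that the iterates of Algorithm 1 satisfy, whenever $k\ge K\ge2C_1$,
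\[
2c\,\frac{k-1}{k}\ip{u_k}{\Delta_k}\le\beta_{k-1}s_k^2-\beta_ks_{k+1}^2+\frac{C_1}{K}\nm{u_k}^2+C\tau_k\nm{\Delta_k}^2+CK\tau_k^2 .
\]
\end{lemma}
\begin{proof}
See Section \ref{ap:velocity}.
\end{proof}

\begin{theorem}\label{stable}
Let Assumption \ref{as1} hold. There is $K_0$ such that, for $K\ge K_0$ and all $p,k\ge1$, Algorithm 1 satisfies
\[
S_k:=\sum_{j=1}^k\E\nm{z_j-x^*}^2\le C_K\,k\tau_k .
\]
\end{theorem}
\begin{proof}
Take $K_0=\max\{\lceil6/\kappa\rceil,\,4C_1/\kappa\}$. Let $\eta_j=\nabla f_2^{[j]}(z_j)-\nabla f_2(z_j)$, and let $\bar\eta_k$ and $G_k$ be the running means of $\eta_j$ and $\nabla f_2(z_j)$. Then $g_k=G_k+\bar\eta_k$. The $\eta_j$ are martingale differences, and Assumption \ref{as1}(c) gives
\begin{equation}\label{noise}
\E\nm{\eta_j}^2\le\frac Cp\big(1+\E\nm{z_j-x^*}^2\big),\qquad\E\nm{\bar\eta_j}^2\le C\Big(\frac1{pj}+\frac{S_j}{j^2}\Big).
\end{equation}
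By \eqref{means} and Lemma \ref{welford},
\begin{equation}\label{var}
W_k:=\sum_{j=1}^k\E\nm{z_j-x_k}^2=\sum_{j=2}^k\frac{j-1}j\E\nm{u_j}^2,\qquad S_k=W_k+k\,\E\nm{x_k-x^*}^2 .
\end{equation}

\textbf{i) Estimate of $S_k$ in terms of $W_k$.}
Jensen's inequality gives $\E\nm{G_j-\nabla f_2(x_j)}^2\le L^2W_j/j$. Since $W_j$ and $S_j$ are nondecreasing, for $j\le k$ we get
\[
\E\nm{\varepsilon_j}^2\le C\Big(\frac kj\Big)^2\Big(\frac{W_k}k+\frac1{pk}+\frac{S_k}{k^2}\Big).
\]
Apply Lemma \ref{track} with $e=0$, Minkowski's inequality and Lemma \ref{weights}. As $1/(pk)\le\tau_k\le1$,
\begin{equation}\label{xk}
\E\nm{x_{k+1}-x^*}^2\le C\Big(\tau_k+\frac{W_k}k+\frac{S_k}{k^2}\Big).
\end{equation}
It follows that $S_{k+1}\le Ck^2(1+S_k)$. Hence $S_k$ is bounded by a constant that depends only on $k$ and the parameters listed above. The same holds for $\E s_k^2$, because $\nm{v_k}\le D$. Next insert \eqref{xk}, at index $k-1$, into \eqref{var} and use $\tau_{k-1}\le2\tau_k$. This gives $S_k\le C(W_k+k\tau_k)+CS_k/k$, so there is $C_2$ with
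\begin{equation}\label{SW}
S_k\le C_2(W_k+k\tau_k)\qquad\text{for }k\ge C_2 .
\end{equation}

\textbf{ii) Estimate of $W_k$.}
Since $\sum_{j\le k}(z_j-x_k)=0$, strong convexity yields
\[
\sum_{j=1}^k\ip{z_j-x_k}{\nabla f_2(z_j)-G_k}=\sum_{j=1}^k\ip{z_j-x_k}{\nabla f_2(z_j)-\nabla f_2(x_k)}\ge\nu\sum_{j=1}^k\nm{z_j-x_k}^2 .
\]
Apply Lemma \ref{welford} to the left side. We have $\nabla f_2(z_j)-G_{j-1}=\Delta_j-\eta_j+\bar\eta_{j-1}$. Also $\E\ip{u_j}{\eta_j}=0$, because $u_j$ depends only on the first $j-1$ batches. Therefore
\begin{equation}\label{cov}
\nu W_k\le\sum_{j=2}^k\frac{j-1}j\,\E\ip{u_j}{\Delta_j+\bar\eta_{j-1}} .
\end{equation}
Let $k\ge k_0\ge\max\{K,C_2\}$, with $k_0$ to be chosen. We treat the right side of \eqref{cov} as follows.
\begin{itemize}
\item The terms with $j<k_0$, and the quantity $\beta_{k_0-1}\E s_{k_0}^2\le k_0\E s_{k_0}^2$, are bounded by a constant $C(k_0)$, by part i).
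\item For $j\ge k_0$ we use Lemma \ref{velocity}. The terms in $s_j$ telescope. The terms in $\nm{u_j}^2$ contribute at most $C_1W_k/(cK)\le\nu W_k/4$.
\item We use $\ip{u_j}{\bar\eta_{j-1}}\le\frac\nu4\nm{u_j}^2+\frac1\nu\nm{\bar\eta_{j-1}}^2$.
\end{itemize}
The result is
\[
\frac\nu2W_k\le C(k_0)+C\sum_{j=k_0}^k\Big(\tau_j\E\nm{\Delta_j}^2+K\tau_j^2+\E\nm{\bar\eta_{j-1}}^2\Big).
\]
By \eqref{noise} and the Lipschitz continuity of $\nabla f_2$,
\[
\E\nm{\Delta_j}^2\le C\big(\E\nm{z_j-x^*}^2+S_j/j+1/p\big).
\]
Together with $\tau_j\le Kj^{-2/3}$, $S_j\le S_k$ and \eqref{noise}, this gives
\begin{equation}\label{WS}
W_k\le C(k_0)+CK^3\Big(1+\frac{k^{1/3}}p\Big)+CKk_0^{-2/3}S_k .
\end{equation}

\textbf{iii) Conclusion.}
Choose $k_0$, independently of $p$, so that the coefficient of $S_k$ in \eqref{WS} is at most $1/(2C_2)$. We have $k\tau_k\ge1/2$ and $k\tau_k\ge k^{1/3}/p$. Hence \eqref{SW} and \eqref{WS} give the claim for $k\ge k_0$. For $k<k_0$ it follows from part i).
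\end{proof}

\subsection{Distance to the empirical minimizer.}
The empirical minimizer is close to the tilted solution.

\begin{lemma}\label{bahadur}
Under Assumptions \ref{as1} and \ref{as2}, $\E\nm{\hat x_n-X(\bar e_k)}\le Cn^{-3/4}$ for $n=kp$.
\end{lemma}
\begin{proof}
See Section \ref{ap:bahadur}.
\end{proof}

\begin{theorem}\label{main}
Let Assumption \ref{as1} hold, and run Algorithm 1 with $\lambda\nm B^2\le1$, $0<c\le1/L$ and $K\ge K_0$. Then $\E\nm{x_{k+1}-X(\bar e_k)}\le C_K\tau_k$ for all $p,k\ge1$. If Assumption \ref{as2} also holds, then for $n=kp$,
\begin{equation}\label{rate}
\E\nm{x_{k+1}-\hat x_n}\le C_K\Big(\Big(\frac p{n^2}\Big)^{1/3}+\frac pn\Big).
\end{equation}
\end{theorem}
\begin{proof}
With the notation of the previous proof, for $j\le k$ write
\[
\varepsilon_j-\bar e_k=\big(G_j-\nabla f_2(x_j)\big)+(\bar\eta_j-\bar e_j)+(\bar e_j-\bar e_k).
\]
In the first term, expand all gradients around $x^*$. The linear parts cancel by \eqref{means}, so Theorem \ref{stable} gives
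\[
\E\nm{G_j-\nabla f_2(x_j)}\le L_2\Big(\frac{S_j}j+\E\nm{x_j-x^*}^2\Big)\le\frac{2L_2S_j}j\le C_K\tau_j .
\]
The second term is a mean of martingale differences. By Assumption \ref{as1}(c), the Cauchy--Schwarz inequality and $1/(pj)\le(pj^2)^{-1/2}\le\tau_j^{3/2}$,
\[
\E\nm{\bar\eta_j-\bar e_j}^2\le\frac{\ell^2}{pj^2}\big(\sqrt{jS_j}+S_j\big)\le C_K\frac{\sqrt{\tau_j}}{pj}\le C_K\tau_j^2 .
\]
For the third term, independence and $1/(pk^2)\le\tau_k^3$ give
\begin{equation}\label{walk}
\E\nm{\bar e_j-\bar e_k}^2\le\frac{\sigma^2}p\Big(\frac1j-\frac1k\Big)\le\sigma^2\,\frac kj\,(k-j)\tau_k^3 .
\end{equation}
Since $\tau_j\le(k/j)\tau_k$, the three bounds combine to
\[
\E\nm{\varepsilon_j-\bar e_k}\le C_K\tau_k\,\frac kj\Big(1+\sqrt{(k-j)\tau_k}\Big).
\]
The first claim now follows from Lemma \ref{track} with $e=\bar e_k$ and Lemma \ref{weights}. The second follows from Lemma \ref{bahadur}, because $\tau_k\le(p/n^2)^{1/3}+Kp/n$ and $n^{-3/4}\le(p/n^2)^{1/3}$.
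\end{proof}

\begin{remark}
If $p=o(\sqrt n)$, then \eqref{rate} gives $\sqrt n\,\E\nm{x_{k+1}-\hat x_n}\to0$. The last iterate then has every $\sqrt n$-scale limit law of $\hat x_n$, Gaussian or not. The penalty may depend on the horizon, provided the assumptions hold with fixed constants. This includes the scaling $\mu\propto n^{-1/2}$ of Knight and Fu \cite{KF}.
\end{remark}

\subsection{Several steps per batch.}
\begin{definition}
The class $\mathcal G$ consists of the generalized lasso problems \eqref{erm}, in all dimensions $d$ and $m$, with
\[
\phi(x,\xi)=\tfrac12\nm{x-\xi}^2,\quad\E\nm{\xi-\E\xi}^2\le1,\quad f_1=\mu\nm\cdot_1,\quad\mu\sqrt m\le1,\quad\nm B\le1 .
\]
\end{definition}

On $\mathcal G$, Assumptions \ref{as1} and \ref{as2} hold with $\nu=L=\sigma=D=1$, $L_2=0$, $\ell=2$ and $\Lambda=1+\nm{\xi-\E\xi}$. Moreover $\nm{x^*-\E\xi}\le1$.

\begin{theorem}\label{multi}
There is an absolute constant $C$ such that, for every problem in $\mathcal G$ and all $k,p,Q\ge1$, Algorithm 2 with $\lambda=1$ and $\nm{x_1-\E\xi}\le1$ satisfies
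\[
\E\nm{x_{kQ+1}-\hat x_n}\le C\Big(\Big(\frac p{Qn^2}\Big)^{1/3}+\frac p{Qn}\Big),\qquad n=kp .
\]
\end{theorem}
\begin{proof}
Here $c=\kappa=1$, $\hat x_n=X(\bar e_k)$ and $\varepsilon_j=\bar e_{\lceil j/Q\rceil}$. Put $i=kQ$. Then $Q/(pi^2)=p/(Qn^2)\le1$, so $Q/(pi^2)\le\tau_i^3$. As in \eqref{walk}, for $j\le i$,
\[
\E\nm{\varepsilon_j-\bar e_k}^2\le\frac Qp\Big(\frac1j-\frac1i\Big)\le\frac ij\,(i-j)\tau_i^3 .
\]
Lemmas \ref{track} and \ref{weights} give $\E\nm{x_{i+1}-\hat x_n}\le C\tau_i$.
\end{proof}

\section{Lower bound.}
We now show that these rates cannot be improved by any method with the same access to $B$.

\begin{definition}
A \emph{$(p,Q)$-method} is told $d$, $m$, $\mu$ and the law of $\xi$. In each round it receives a batch of $p$ samples. It then obtains at most $Q$ products with $B$ and at most $Q$ with $B^T$, at adaptively chosen vectors, and returns an output. Its choices are arbitrary measurable functions of everything it has seen and of an independent random seed. For $n=kp$, let
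\[
\Err(n,p,Q)=\inf_{(p,Q)\text{-methods}}\ \sup_{\mathcal G}\ \E\nm{(\text{output of round }k)-\hat x_n}.
\]
\end{definition}

\begin{theorem}\label{lower}
There is an absolute constant $c_0>0$ such that, for all positive integers $k,p,Q$ with $n=kp$ and $Q\le n/\sqrt p$,
\[
\Err(n,p,Q)\ge c_0\min\Big\{\Big(\frac p{Qn^2}\Big)^{1/3},\ \frac1{\sqrt n}\Big\}.
\]
\end{theorem}

The exponent arises as follows when $p=Q=1$. The last $q$ samples move the sample mean by about $\sqrt q/n$. Our penalty turns this motion into a new vector whose projection onto the kernel of a matrix $A$ is part of $\hat x_n$. If the spectral gap of $A$ is of order $1/q$, the remaining $q$ rounds are too few to compute the projection. Enforcing the kernel condition takes a multiplier of size $q\cdot\sqrt q/n$, and a Lipschitz penalty can supply it as long as $q\lesssim n^{2/3}$.

We need one lemma on what products reveal. For a subspace $\cW$, let $\mathrm O(\cW)$ be the group of orthogonal matrices that fix every vector of $\cW$. Call a random symmetric matrix $A$ \emph{isotropic off $\cW$ given $\cF$} if $\cW$ is $\cF$-measurable and the conditional law of $A$ given $\cF$ is invariant under $A\mapsto OAO^T$ for all $O\in\mathrm O(\cW)$.

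\begin{lemma}\label{iso}
Let $A$ be isotropic off $\cW$ given $\cF$.
\begin{enumerate}
\item[(i)] Let $u_1,\dots,u_s$ be $\cF$-measurable vectors and $\pi_1,\dots,\pi_s$ polynomials. Then $A$ is isotropic off $\cW+\spn\{u_i,\pi_i(A)u_i:i\le s\}$ given $\cF$ and the vectors $\pi_i(A)u_i$.
\item[(ii)] Suppose that $A$ has $R$ fixed distinct eigenvalues, each of multiplicity $d'$, and let $P$ be the spectral projector of one of them. Let $u\perp\cW$ and $a\in\cW$ be $\cF$-measurable, with $\nm u=1$ and $\nm a\le1$. If $d'\to\infty$ while $R$ and a bound on $\dim\cW$ stay fixed, then $\nm{Pu}^2\to1/R$ and $\ip{Pu}a\to0$ in $L^2$, uniformly in all other data.
\end{enumerate}
\end{lemma}
\begin{proof}
See Section \ref{ap:iso}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
\textbf{i) The instance.}
Put
\[
q=\min\Big\{k,\Big\lfloor\Big(\frac n{Q\sqrt p}\Big)^{2/3}\Big\rfloor\Big\},\quad N=2Qq,\quad R=4N+3,\quad J=\Big\lceil\sqrt{k/q}\,\Big\rceil,\quad\rho=\frac{\sqrt{qp}}{2n}.
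\]
Then $q\ge1$ and $Qq^{3/2}\sqrt p\le n$. It follows that
\begin{equation}\label{par}
R\rho\le5.5,\qquad R+1\le12n,\qquad(2J+1)^2\rho^2\le\frac{25}{4n}.
\end{equation}
Also $\rho$ is at least $1/3$ of the minimum in the theorem. Let $r$ be an integer that we fix in part iii), and let $\delta=\rho/\sqrt r$.

Let $A$ be a symmetric matrix of order $Rd'$ with Haar distributed eigenvectors and eigenvalues $\theta_j=\sin(2\pi j/R)$, $0\le j<R$, each of multiplicity $d'$. It is independent of the samples and of the seed. As $R$ is odd, the $\theta_j$ are distinct and only $\theta_0$ vanishes. Let $P_j$ be the spectral projectors, which are polynomials in $A$. The map $j\mapsto2j$ permutes the nonzero residues modulo $R$, and $\sin(\pi l/R)\ge2l/R$ for $0\le l\le R/2$. Hence
\begin{equation}\label{sines}
\sum_{j\ne0}\theta_j^{-2}\le2\sum_{l\ge1}\frac{R^2}{4l^2}\le R^2 .
\end{equation}
We let $d'\to\infty$ with all other parameters fixed. Below, $o(1)$ denotes convergence to zero in probability, uniformly over methods.

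The variable is $x=(t,y)\in\R^r\times\R^{Rd'}$, and $\xi=(\zeta,0)$ with $\zeta\sim\mathcal N(0,I_r/r)$. The penalty is $\Psi(t,y)+\Theta(y)$, where
\[
\Psi(t,y)=\delta\sum_{l=1}^r\sum_{i=-J}^J\big|t_l-2i\delta+(-1)^i\sqrt R\,y_l\big|,\qquad
\Theta(y)=\frac{11}{2^{Rd'}}\sum_{\omega\in\{\pm1\}^{Rd'}}|\ip\omega{Ay}| .
\]
Khintchine's inequality gives $\Theta(y)\ge\frac{11}{\sqrt3}\nm{Ay}\ge6\nm{Ay}$. In part v) we convert this problem to one in $\mathcal G$. Until then we consider methods that know everything except $A$ and the future samples, and that make $2Q$ products with $A$ per round.

\textbf{ii) The empirical minimizer.}
Let $\alpha_i(s)$ be the projection of $s-2i$ onto $[-1,1]$, and put
\[
U(s)=\sum_{|i|\le J}\alpha_i(s),\qquad\Phi(s)=\sum_{|i|\le J}(-1)^i\alpha_i(s).
\]
If $s=2i_0+a$ with $|i_0|\le J$ and $|a|\le1$, then $U(s)=s$ and $\Phi(s)=(-1)^{i_0}a$. Thus $\Phi$ is a triangular wave on $[-2J-1,2J+1]$. Both functions are constant on each side of this interval, and $|\Phi|\le1$. We claim that
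\begin{equation}\label{sign}
\alpha_i(s)\in\partial|\cdot|\big(2s-U(s)-2i-(-1)^i\Phi(s)\big).
\end{equation}
For $s=2i_0+a$ the argument equals $2(i_0-i)+a-(-1)^{i-i_0}a$. It is zero for $i=i_0$, nonnegative for $i<i_0$ and nonpositive for $i>i_0$, as required. For $|s|>2J+1$ the argument is increasing in $s$ and $\alpha_i(s)$ is the sign of $s$, so \eqref{sign} persists.

Let $\bar\zeta$ be the mean of the $n$ samples of $\zeta$, and put $s=\bar\zeta/(2\delta)\in\R^r$. Define $t^\circ\in\R^r$ and $\chi\in\R^{Rd'}$ by
\[
t^\circ_l=\bar\zeta_l-\delta U(s_l),\qquad\chi_l=\sqrt R\,\delta\,\Phi(s_l)\quad(l\le r),\qquad\chi_l=0\quad(l>r).
\]
Then $\nm\chi^2\le R\rho^2$, and \eqref{sign} shows that $(\bar\zeta-t^\circ,\chi)\in\partial\Psi(t^\circ,-\chi/R)$.

By Lemma \ref{iso}(ii), the leading $r\times r$ block of each $P_j$ is $I_r/R+o(1)$. Hence $\nm{P_j\chi}^2=\nm\chi^2/R+o(1)$, and the first $r$ coordinates of $P_0\chi-\chi/R$ are $o(1)$. By \eqref{par} and \eqref{sines}, the pseudoinverse satisfies $\nm{A^\dagger\chi}\le6$ with probability tending to one. On this event $\Theta(y)\ge-\ip{\chi-P_0\chi}y$ for all $y$. Up to a constant, the objective of \eqref{erm} is $F(t,y)=\frac12\nm{t-\bar\zeta}^2+\frac12\nm y^2+\Psi(t,y)+\Theta(y)$, and on this event it is bounded below by
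\[
F_0(t,y)=\tfrac12\nm{t-\bar\zeta}^2+\tfrac12\nm y^2+\Psi(t^\circ,-\chi/R)+\frac{\nm\chi^2}R+\ip{\bar\zeta-t^\circ}{t-t^\circ}+\ip{P_0\chi}y .
\]
The quadratic $F_0$ is minimized at $x^\circ=(t^\circ,-P_0\chi)$, and $F_0(\hat x_n)\le F(\hat x_n)\le F(x^\circ)$. Since $\Theta(-P_0\chi)=0$,
\[
\tfrac12\nm{\hat x_n-x^\circ}^2\le F(x^\circ)-F_0(x^\circ)=\Psi(t^\circ,-P_0\chi)-\Psi(t^\circ,-\chi/R)+\nm{P_0\chi}^2-\frac{\nm\chi^2}R=o(1).
\]
The component $\hat y$ of $\hat x_n$ is bounded by the Lipschitz constant of the penalty, which is bounded independently of $d'$. Therefore
\begin{equation}\label{sol}
\E\nm{\hat y+P_0\chi}\to0 .
\end{equation}

\textbf{iii) The first $k-q$ rounds.}
Whenever the method asks for a product $Au$ in these rounds, we reveal all of $P_0u,\dots,P_{R-1}u$, which determine $Au$. The revealed vectors span an $A$-invariant subspace $\cV_0$ of dimension at most $2QkR$. Let $\chi'$ be the projection of $\chi$ onto $\cV_0^\perp$.

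Condition on $A$, the seed and the first $k-q$ batches. These determine $\cV_0$. We have $s_l=s_l^0+Z_l$, where $s_l^0$ is the contribution of the first $k-q$ batches. By the choice of $\rho$, the $Z_l$ are independent standard normal variables. Let $\Phi_\infty$ be the periodic triangular wave that agrees with $\Phi$ on $[-2J-1,2J+1]$. With $Z,Z'$ independent standard normal, set
\[
c_1=\min_{a\in\R}\ \tfrac12\,\E\Big[\big(\Phi_\infty(a+Z)-\Phi_\infty(a+Z')\big)^2\,\mathbf 1_{\{|Z|\le1,\ |Z'|\le1\}}\Big].
\]
This is a positive absolute constant, since the expectation is continuous, periodic and positive in $a$. The conditional variance of $\Phi(s_l)$ is at most $1$, and it is at least $c_1$ when $|s_l^0|\le2J$. The latter event has probability at least $3/4$, because $\E(s_l^0)^2\le k/q\le J^2$.

The conditional covariance of $\chi$ is diagonal with entries at most $R\delta^2$. Projecting onto $\cV_0^\perp$ lowers its trace by at most $R\delta^2\dim\cV_0$. Thus $\E\nm{\chi'}^2\ge R\delta^2(\frac34c_1r-2QkR)$. We fix $r\ge8QkR/c_1$, which gives $\E\nm{\chi'}^2\ge c_1R\rho^2/2$. As $\nm{\chi'}\le\sqrt R\rho$,
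\begin{equation}\label{fresh}
\E\nm{\chi'}\ge\tfrac12c_1\sqrt R\,\rho .
\end{equation}

\textbf{iv) The last $q$ rounds.}
Let $\cF_0$ be generated by the seed, all $n$ samples and the vectors revealed so far. By repeated use of Lemma \ref{iso}(i), $A$ is isotropic off $\cV_0$ given $\cF_0$. Lemma \ref{iso}(ii) then gives
\begin{equation}\label{flat}
\nm{P_j\chi'}^2=\nm{\chi'}^2/R+o(1).
\end{equation}
There are $N$ products left. Put $\cW_0=\cV_0+\spn\{\chi'\}$. For $i=1,\dots,N$, choose an $\cF_{i-1}$-measurable unit vector $u_i\perp\cW_{i-1}$ such that the $i$th remaining query lies in $\cW_{i-1}+\spn\{u_i\}$. Reveal $A^i\chi'$ and all $P_ju_i$, let $\cF_i$ be the enlarged $\sigma$-field, and set
\[
\cV_i=\cV_{i-1}+\spn\{P_ju_i:0\le j<R\},\qquad\cW_i=\cV_i+\spn\{\chi',A\chi',\dots,A^i\chi'\}.
\]
The revealed vectors determine the answer to the query. By Lemma \ref{iso}(i), $A$ is isotropic off $\cW_i$ given $\cF_i$.

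The component $y_{\rm out}$ of the output is $\cF_N$-measurable. Let $O$ be the identity on $\cW_N$ and minus the identity on $\cW_N^\perp$. It fixes $\chi$, so replacing $A$ by $OAO^T$ replaces $P_0\chi$ by $OP_0\chi$. By isotropy and the triangle inequality,
\begin{equation}\label{reflect}
\E\nm{y_{\rm out}+P_0\chi}\ge\tfrac12\E\nm{P_0\chi-OP_0\chi}=\E\dist(P_0\chi,\cW_N).
\end{equation}

Let $\chi''$ be the projection of $\chi$ onto $\cV_N^\perp$. This projection commutes with $A$, so
\[
\dist(P_0\chi,\cW_N)^2=\min_{\deg\pi\le N}\nm{P_0\chi''-\pi(A)\chi''}^2=\min_{\deg\pi\le N}\sum_{j=0}^{R-1}\big(\mathbf 1_{\{j=0\}}-\pi(\theta_j)\big)^2\nm{P_j\chi''}^2 .
\]
The function $j\mapsto\pi(\theta_j)$ on $\mathbb Z/R\mathbb Z$ has at most $2N+1$ nonzero Fourier coefficients. By Parseval's identity,
$\sum_j(\mathbf 1_{\{j=0\}}-\pi(\theta_j))^2\ge1-(2N+1)/R\ge\frac12$. Hence
\begin{equation}\label{poly}
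\dist(P_0\chi,\cW_N)^2\ge\tfrac12\min_j\nm{P_j\chi''}^2 .
\end{equation}

Each $u_i$ is orthogonal to the invariant subspace $\cV_{i-1}$. The vectors $P_ju_i$ are therefore mutually orthogonal and orthogonal to $\cV_0$. Omitting any zero vectors,
\[
\nm{P_j\chi''}^2=\nm{P_j\chi'}^2-\sum_{i=1}^N\frac{\ip{P_ju_i}{\chi'}^2}{\nm{P_ju_i}^2}=\frac{\nm{\chi'}^2}R+o(1).
\]
Here we used \eqref{flat} and Lemma \ref{iso}(ii) with $\cW=\cW_{i-1}$. Combining this with \eqref{sol}, \eqref{fresh}, \eqref{reflect} and \eqref{poly} gives the lower limit $c_1\rho/(2\sqrt2)$. So we can fix $d'$ such that every method satisfies
\begin{equation}\label{final}
\E\nm{y_{\rm out}-\hat y}\ge c_1\rho/3 .
\end{equation}

\textbf{v) Reduction to the class $\mathcal G$.}
Each of $\Psi$ and $\Theta$ is an average of terms $|\ip{a_i}x-b_i|$. For $\Psi$, the average of $\ip{a_i}x^2$ is at most $\rho^2(2J+1)^2(R+1)\nm x^2\le75\nm x^2$, by \eqref{par}. For $\Theta$ it is at most $121\nm x^2$. Repeat terms until the two lists have equal length, double every term, and concatenate. This gives
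\[
\Psi+\Theta=\frac1m\sum_{i=1}^m|\ip{a_i}x-b_i|,\qquad\frac1m\sum_{i=1}^m\ip{a_i}x^2\le392\nm x^2,
\]
where the $b_i$ do not depend on $A$.

To remove the offsets, add a scalar variable $z$, give every sample the constant value $\Gamma$ in this coordinate, and replace $b_i$ by $b_iz/\Gamma$. The new rows are $\tilde a_i=(a_i,-b_i/\Gamma)$. With $\bar b=\frac1m\sum_i|b_i|$, the new minimizer has $|z-\Gamma|\le\bar b/\Gamma$. For this $z$, the penalty differs from $\Psi+\Theta$ by at most $(\bar b/\Gamma)^2$, uniformly in $x$. By strong convexity the $x$ component of the minimizer moves by at most $2\bar b/\Gamma$. For large $\Gamma$, \eqref{final} therefore holds with $c_1\rho/4$, and the bound on the rows holds with $400$ in place of $392$.

Finally divide the samples and the penalty by $20$, which divides the minimizer by $20$. The penalty becomes $\mu\nm{B\,\cdot}_1$, where $\mu=m^{-1/2}$ and $B$ has rows $\tilde a_i/(20\sqrt m)$. Then $\nm B\le1$, and the problem belongs to $\mathcal G$ for every $A$. A product with $B$ or $B^T$ can be computed from one product with $A$. Every $(p,Q)$-method thus has error at least $c_1\rho/80$ on average over $A$, and hence for some $A$.
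\end{proof}

\begin{corollary}\label{minimax}
Let $n=kp$.
\begin{enumerate}
\item[(i)] If $p/\sqrt n\le Q\le n/\sqrt p$, then $\Err(n,p,Q)$ lies between two absolute constant multiples of $(p/(Qn^2))^{1/3}$. For $Q=1$ this order is attained by Algorithm 1, with $c=\lambda=1$, $K=K_0$ and $\nm{x_1-\E\xi}\le1$.
\item[(ii)] As $n\to\infty$, $\Err(n,p,1)=o(n^{-1/2})$ if and only if $p=o(\sqrt n)$.
\end{enumerate}
\end{corollary}
\begin{proof}
The condition $p/Q\le\sqrt n$ is equivalent to $p/(Qn)\le(p/(Qn^2))^{1/3}\le n^{-1/2}$. Part (i) follows from Theorems \ref{main}, \ref{multi} and \ref{lower}. For $Q=1$ the same theorems place $\sqrt n\,\Err(n,p,1)$ between $c_0\min\{(p/\sqrt n)^{1/3},1\}$ and $C\big((p/\sqrt n)^{1/3}+p/\sqrt n\big)$, which gives (ii).
\end{proof}

\section{Conclusions.}
Under Assumptions \ref{as1} and \ref{as2}, one primal dual fixed point step per sample keeps the last iterate within expected distance $\mathcal O(n^{-2/3})$ of the regularized empirical minimizer, for every matrix $B$. No method with the same access to $B$ has a better dimension-free rate, even for the generalized lasso with identity design. On that class we also determined the dependence on the batch size and on the number of steps per batch, in the range $p/\sqrt n\le Q\le n/\sqrt p$. The upper bounds use strong convexity and a Lipschitz penalty, so they do not cover hard constraints. The lower bound needs growing dimension, since in dimension $d$ the matrix $B$ can be read with $d$ products.

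\section{Appendix.}
\subsection{Proof of Lemma \ref{step}.}\label{ap:step}
The optimality condition of the proximal map shows that $v=\frac\lambda\gamma(I-\Prox_{\frac\gamma\lambda f_1})(a)$ if and only if $v\in\partial f_1(a-\frac\gamma\lambda v)$. Hence $T_\gamma(y,w)=(x,v)$ is equivalent to
\begin{equation}\label{char}
y-x=\gamma B^Tv,\qquad v\in\partial f_1\Big(Bx+\frac\gamma\lambda M(w-v)\Big).
\end{equation}
Parts (ii) and (iii), and the second claim of (i), follow by substitution. Let $\delta x,\delta v,\delta y,\delta w$ be the differences between two solutions of \eqref{char}. Monotonicity of $\partial f_1$ and $M\succeq0$ give
\[
\ip{\delta v}{B\delta x}\ge\frac\gamma\lambda\ip{\delta v}{M(\delta v-\delta w)}\ge\frac\gamma{2\lambda}\big(\ip{\delta v}{M\delta v}-\ip{\delta w}{M\delta w}\big).
\]
Since $\ip{\delta v}{M\delta v}+\lambda\nm{B^T\delta v}^2=\nm{\delta v}^2$ and $M\preceq I$,
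\[
\nm{\delta y}^2=\nm{\delta x}^2+2\gamma\ip{\delta v}{B\delta x}+\gamma^2\nm{B^T\delta v}^2\ge\nm{\delta x}^2+\frac{\gamma^2}\lambda\big(\nm{\delta v}^2-\nm{\delta w}^2\big).
\]
This is the first claim of (i).\qed

\subsection{Proof of Lemma \ref{weights}.}\label{ap:weights}
Put $\pi_{jk}=\prod_{i=j+1}^k(1-\kappa\tau_i/3)$ and $i_0=\lceil6/\kappa\rceil$. Bernoulli's inequality gives $w_{jk}\le\tau_j\pi_{jk}^3$. For $i\ge i_0$ we have $i\tau_i\ge iK/(i+K)\ge3/\kappa$, so $1-\kappa\tau_i/3\le(i-1)/i$. This, the monotonicity of $\tau_i$, and a telescoping sum give, respectively,
\[
\pi_{jk}\le\frac{i_0j}k,\qquad\pi_{jk}\le e^{-\kappa(k-j)\tau_k/3},\qquad\sum_{j=1}^k\tau_j\pi_{jk}\le\frac3\kappa .
\]
Using one of these bounds for each factor $\pi_{jk}$ proves the second inequality. The first follows from $\prod_{i\le k}(1-\kappa\tau_i)\le\pi_{1k}\le i_0/k\le2i_0\tau_k$.\qed

\subsection{Proof of Lemma \ref{track}.}\label{ap:track}
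Write $X=X(e)$. As $f_1$ is finite and Lipschitz, there is $V\in\partial f_1(BX)$ with $B^TV=-\nabla f_2(X)-e$ and $\nm V\le D$. By Lemma \ref{step}(ii),
\[
(X,V)=T_{\gamma_j}\big(X-\gamma_j\nabla f_2(X)-\gamma_je,\ V\big).
\]
Since $\gamma_j\le1/L$, the map $I-\gamma_j\nabla f_2$ is Lipschitz with constant $1-\gamma_j\nu=1-\kappa\tau_j$. For the dual input we have $(1-\tau_j)v_j-V=(1-\tau_j)(v_j-V)-\tau_jV$, and $1-\tau_j\le1-\kappa\tau_j$. Let $a_j=\nm{(x_j-X,v_j-V)}_{\gamma_j}$. Lemma \ref{step}(i) and $\gamma_{j+1}\le\gamma_j$ give
\[
a_{j+1}\le(1-\kappa\tau_j)a_j+c\tau_j\Big(\nm{\varepsilon_j-e}+\frac{\tau_jD}{\sqrt\lambda}\Big),\qquad
a_1\le\nm{x_1-x^*}+\frac{\nm e}\nu+\frac{cD}{\sqrt\lambda}.
\]
Unroll this recursion, use $\tau_j\le(k/j)\tau_k$, and apply Lemma \ref{weights}.\qed

\subsection{Proof of Lemma \ref{velocity}.}\label{ap:velocity}
Let $r=\tau_k/\tau_{k-1}$, which lies in $[1-1/k,1]$ by admissibility. We have $(x_{k+1},v_{k+1})=T_{\gamma_k}(y,w)$ with $y=x_k-\gamma_kg_k$ and $w=(1-\tau_k)v_k$. Lemma \ref{step}(iii), applied to the previous iteration, gives $(x_k,v_k)=T_{\gamma_k}(y',w')$ with
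\[
y'=x_k-r(x_k-x_{k-1})-\gamma_kg_{k-1},\qquad w'=v_k+\frac{(1-\tau_{k-1})v_{k-1}-v_k}r .
\]
Subtracting,
\[
k(y-y')=ru_k-\gamma_k\Delta_k,\qquad
\frac{k\gamma_k}{\sqrt\lambda}(w-w')=(1-\tau_{k-1})h_k+\frac{k\gamma_k\tau_k}{\sqrt\lambda}(r^{-2}-1)v_k .
\]
Here $0\le k(r^{-2}-1)\le6$, $\nm{v_k}\le D$ and $(1-\tau_{k-1})^2\le1-\tau_k$. Lemma \ref{step}(i) therefore gives
\[
\frac k{k+1}s_{k+1}\le a+\frac{s_k}k+C\tau_k^2,\qquad\text{where }a^2=\nm{u_k-\gamma_k\Delta_k}^2+(1-\tau_k)\nm{h_k}^2 .
\]
Both $a$ and $s_k$ are at most $b:=s_k+\gamma_k\nm{\Delta_k}$. For $k\ge K$ we have $1/k\le2\tau_k/K$, so $s_{k+1}\le a+6\tau_kb/K+C\tau_k^2$. Squaring and using $2\tau_k^2b\le\tau_kb^2/K+K\tau_k^3$, we get $s_{k+1}^2\le a^2+C\tau_kb^2/K+CK\tau_k^3$. Expanding $a^2$ and bounding $b^2$,
\begin{equation}\label{sq}
s_{k+1}^2\le s_k^2-2c\tau_k\ip{u_k}{\Delta_k}-\tau_k\nm{h_k}^2+\frac CK\tau_ks_k^2+C\tau_k^2\nm{\Delta_k}^2+CK\tau_k^3 .
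\end{equation}
Multiply \eqref{sq} by $\beta_k$. We have $\beta_k\tau_k=(k-1)/k\in[\frac12,1]$. Since $k\tau_k$ is nondecreasing, $\beta_k-\beta_{k-1}\le1/(k\tau_k)\le2/K$. Thus, for some $C_1\ge1$,
\[
2c\,\frac{k-1}k\ip{u_k}{\Delta_k}\le\beta_{k-1}s_k^2-\beta_ks_{k+1}^2+\frac{C_1}K\big(\nm{u_k}^2+\nm{h_k}^2\big)-\frac12\nm{h_k}^2+C\tau_k\nm{\Delta_k}^2+CK\tau_k^2 .
\]
For $K\ge2C_1$ the coefficient of $\nm{h_k}^2$ is nonpositive.\qed

\subsection{Proof of Lemma \ref{bahadur}.}\label{ap:bahadur}
We use a leave-out argument of the kind familiar from algorithmic stability \cite{BE}. Let
\[
\psi_i(x)=\nabla\phi(x,\xi_i)-\nabla f_2(x)-e_i,\qquad\omega_i(x,t)=\sup_{\nm{y-x}\le t}\nm{\psi_i(y)-\psi_i(x)},\qquad\Lambda_i=\Lambda(\xi_i).
\]
For fixed $x$ and $t$, the assumptions give
\[
\E\psi_i(x)=0,\qquad\E\nm{\psi_i(x)}^2\le\ell^2\big(\nm{x-x^*}+\nm{x-x^*}^2\big),\qquad\E[\omega_i(x,t)\mid\Lambda_i]\le(\Lambda_i+L)t .
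\]
Put $X=X(\bar e_k)$, $X^i=X(\bar e_k-e_i/n)$ and $X^{ij}=X(\bar e_k-(e_i+e_j)/n)$. The optimality condition for $X$ shows that $\frac1n\sum_i\psi_i(X)$ is a subgradient at $X$ of the objective in \eqref{erm}. That objective is $\nu$-strongly convex, so
\[
\nu\nm{\hat x_n-X}\le\Big\lVert\frac1n\sum_i\psi_i(X^i)\Big\rVert+\frac1n\sum_i\omega_i\Big(X^i,\frac{\Lambda_i}{\nu n}\Big).
\]
Since $X^i$ is independent of $\xi_i$, the second term has expectation at most $C/n$.

For the first term we expand the square. As $\E\nm{X^i-x^*}^2\le\sigma^2/(\nu^2n)$, the diagonal terms satisfy $\E\nm{\psi_i(X^i)}^2\le Cn^{-1/2}$. For $i\ne j$,
\begin{align*}
\E\ip{\psi_i(X^i)}{\psi_j(X^j)}&=\E\ip{\psi_i(X^i)-\psi_i(X^{ij})}{\psi_j(X^j)-\psi_j(X^{ij})}\\
&\le\E\Big[\omega_i\Big(X^{ij},\frac{\Lambda_j}{\nu n}\Big)\,\omega_j\Big(X^{ij},\frac{\Lambda_i}{\nu n}\Big)\Big]\le\frac{\big(\E[\Lambda(\Lambda+L)]\big)^2}{\nu^2n^2}.
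\end{align*}
The equality holds because each of the three added terms vanishes after integration over $\xi_i$ or over $\xi_j$. The last inequality holds because $\xi_i$ and $\xi_j$ are conditionally independent given $X^{ij}$, $\Lambda_i$ and $\Lambda_j$. Hence $\E\nm{\frac1n\sum_i\psi_i(X^i)}^2\le Cn^{-3/2}$.\qed

\subsection{Proof of Lemma \ref{iso}.}\label{ap:iso}
We work conditionally on $\cF$.

(i) Let $\mathrm G=\mathrm O(\cW+\spn\{u_i\})$ and $Y(A)=(\pi_i(A)u_i)_{i\le s}$. For $O\in\mathrm G$ we have $Y(OAO^T)=OY(A)$. Let $O$ be Haar distributed on $\mathrm G$ and independent of $A$. Then $A'=OAO^T$ has the same law as $A$. Given $A$ and $Y'=Y(A')$, the matrix $O$ is uniform on the coset $\{O\in\mathrm G:OY(A)=Y'\}$. This uniform law is invariant under left multiplication by the stabilizer of $Y'$ in $\mathrm G$. So the law of $A'$ given $(A,Y')$, and hence given $Y'$ alone, is invariant under conjugation by that stabilizer. The stabilizer is the group that fixes the enlarged subspace pointwise.

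(ii) Replace $A$ by $OAO^T$, with $O$ Haar distributed on $\mathrm O(\cW)$ and independent of $A$. This shows that $(\nm{Pu}^2,\ip{Pu}a)$ has the law of $(\nm{Pu'}^2,\ip{u'}{Pa})$, where $u'=O^Tu$ is uniform on the unit sphere of $\cW^\perp$ and independent of $A$. Let $d''=\dim\cW^\perp=Rd'-\dim\cW$. Given $A$, we have $\E\ip{u'}{Pa}^2\le1/d''$. The quadratic form $\nm{Pu'}^2$ has variance at most $2/d''$ and mean between $(d'-\dim\cW)/d''$ and $d'/d''$. Both claims follow.\qed

\end{document}
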